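# Multi-Access Communications with Energy Harvesting: The Exact Price of the Myopic Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An access point shares $K$ channels among $N$ energy harvesting (EH) nodes without observing their batteries. Each battery has capacity $B$ and is fed by a positively correlated two-state Markov process, and a scheduled node is operative with probability $p$. Blasco and Gündüz proved that the myopic policy (MP) is optimal in two variants of this model, and observed numerically that it is close to Whittle's upper bound in the general case. We determine how much MP can lose. With $\kappa=pB/(1-(1-p)^B)$, the optimal throughput never exceeds $\max\{5,\kappa\}$ times that of MP, and the worst-case ratio is exactly $\kappa$ whenever $\kappa\ge5$. The upper bound never exceeds $\max\{5,\kappa/(1-e^{-\kappa})\}$ times the throughput of MP, which is best possible for $p=1$ and $B\ge5$. Neither guarantee depends on the size of the network or on the EH statistics.

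## I. Introduction

When an access point (AP) serves an EH node, it empties the node's battery and learns whether the node is currently harvesting. MP serves the nodes with the largest expected battery levels. It therefore ignores the value of the observation, and also the fact that energy in a battery with spare room can be collected later.

Blasco and Gündüz [1] formulated this scheduling problem as a restless multi-armed bandit (RMAB). They showed that MP is optimal if a transmission resets the EH process, under a condition on the reset law, and if the nodes have no batteries. In the first case the observation is useless, and in the second nothing can be stored. For their general model, which has both features, the evidence for MP is numerical.

We ask for the *price of MP* in the general model, that is, the largest possible ratio of the optimal throughput to that of MP for given $B$ and $p$. The answer is governed by

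$$\kappa\triangleq\frac{pB}{1-(1-p)^B}.$$

The numerator is the throughput of a channel that is always assigned to a full battery. The denominator is the throughput of a channel permanently assigned to one node that never stops harvesting. Our contributions are the following.

- We prove that MP is within a factor $\max\{5,\kappa\}$ of the optimum in every network (Theorem 1).
- We prove that MP is within a factor $\max\{5,\kappa/(1-e^{-\kappa})\}$ of the upper bound used in [1] (Theorem 2).
- We show that the first factor is exact whenever $\kappa\ge5$, and the second whenever $p=1$ and $B\ge5$ (Theorem 3). For $\kappa<5$ we only locate the price in $[\kappa,5]$.
- For $p=1$ and integer $N/K$, we show that the relative loss of MP vanishes when energy is scarce (Theorem 4).

Section II reviews earlier work, and Section III describes the model. Sections IV and V compare MP with the optimum and with the upper bound. Section VI constructs the worst-case networks, Section VII treats $p=1$, and Section VIII concludes.

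## II. Related Work

For identical, positively correlated two-state arms without storage, MP is optimal with one play [3], with several plays [4], and with inoperative nodes [1]. We use the last result and a cyclic-shift inequality from its proof, whose version for $p=1$ appears in [4]. Iannello, Simeone and Spagnolini [5] prove optimality for unit buffers with memoryless arrivals, and compare MP with a relaxation for larger buffers. A recent survey of such results is [12].

Less is known when MP is not optimal. For identical, positively correlated arms without storage, Liu and Zhao [6] guarantee a fraction $K/N$ of the optimum. For non-identical arms, Guha, Munagala and Shi [7] show that MP can lose a factor $\Omega(N)$. They also give a different policy with ratio $2+\epsilon$, and an instance in which Whittle's relaxation [2] has gap $e/(e-1)$. The exponential factor in Theorem 3 is an analogue of that gap.

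For EH nodes with unlimited batteries, the efficiency of round robin versions of MP is studied in [8], [9], and it can be as low as $K/N$ when the nodes harvest unequally [8]. In recharging bandits [10], [11], the expected reward depends only on the time since the last play, so there is no hidden state to learn. For the general model of [1], we know of no earlier guarantee for MP that is independent of $N/K$.

## III. System Model

We use the model of [1, Sec. III], with $1\le K\le N$, $B\ge1$ and $0<p\le1$, and write $n\triangleq N/K$. The EH states $X_i(t)\in\{0,1\}$ are independent stationary Markov chains with $p_{01},p_{10}>0$ and $p_{11}\ge p_{01}$. Let

$$\lambda\triangleq p_{11}-p_{01},\qquad \pi\triangleq\frac{p_{01}}{1-\lambda}.$$

Thus $\pi$ is the harvesting probability, and $(1-\pi)(1-\lambda)=p_{10}$.

In each time slot (TS) the AP schedules $K$ nodes. Each node is operative with probability $p$, independently of everything else, and is *active* if it is both scheduled and operative. An active node delivers its battery level $B_i(t)$ as throughput and reports $X_i(t)$. The batteries evolve as

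$$B_i(t+1)=\min\{B,\;B_i(t)\mathbb 1_{\{i\text{ not active in TS }t\}}+X_i(t+1)\}.$$

We initialise the system as if every node had been active in TS $0$.

A node has *age* $l\ge1$ if it was last active $l$ TSs ago. It is *hot* if it then reported $h=1$, and *cold* if it reported $h=0$. Given the AP's history, the nodes are independent, with harvesting probability and expected battery level

$$\omega_h(l)=\pi+(h-\pi)\lambda^l,\qquad f_h(l)=\mathbb E\Big[\min\Big\{B,\sum_{j=1}^lX(j)\Big\}\,\Big|\,X(0)=h\Big].$$

We write $\omega_i$ for the current harvesting probability of node $i$. Note that $f_0$ is strictly increasing, $f_1\ge\max\{f_0,p_{11}\}$, and $\omega_0\le\pi\le\omega_1$.

MP schedules $K$ nodes with the largest values of $f_h(l)$, with arbitrary tie-breaking. The throughput of a policy is the $\liminf$ of its expected average throughput over $T$ TSs. We denote it by $J^{\rm MP}$ for MP, and its supremum over all history-dependent policies by $J^*$.

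A *relaxed policy* is a stationary randomised rule for a single node, together with a stationary law of $(l,h)$, under which the node is scheduled with probability at most $1/n$. The upper bound $U\ge J^*$ of [1, Sec. VI], without truncation of the ages, is $N$ times the supremum throughput of a relaxed policy. Requiring probability exactly $1/n$ gives the same value, by mixing with the rule that always schedules the node.

## IV. Performance of MP Relative to the Optimal Policy

### A. Definitions

We use a standard representation of the EH process. In each TS it keeps its state with probability $\lambda$, and is otherwise *refreshed* by an independent Bernoulli$(\pi)$ draw. A refresh to state $1$ has probability $p_{01}$. It starts a *spell*, which lasts until the next refresh.

**Definition 1.** A harvested unit is *inherited* if the node has not been refreshed since it was last active. Otherwise it is *fresh*.

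A cold node holds only fresh energy. A hot node of age $l$ holds on average

$$m(l)\triangleq\sum_{j=1}^{\min\{l,B\}}\lambda^j\le f_1(l)$$

inherited units.

We compare MP with a fixed policy, or relaxed policy, $\sigma$. Let $\langle Y\rangle$ be the limit of $T^{-1}\sum_{t\le T}\mathbb E Y(t)$ along a sequence of horizons on which MP attains its $\liminf$. By passing to a subsequence, we may assume that all the countably many bounded averages below converge.

Let $g=J^{\rm MP}/K$, and write $g=I+F$ for its inherited and fresh parts. Define $g^\sigma=I^\sigma+F^\sigma$ in the same way. All quantities are per channel, so for a relaxed policy they are $n$ times the single-node values. Since the batteries are finite, each kind of energy is stored and delivered at the same rate.

**Definition 2.** Let $H(t)$ be the number of hot nodes under MP. If $H<K$, the $K-H$ oldest scheduled cold nodes are the *scouts*. If $H\ge K$, there are no scouts. We set

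$$\xi\triangleq\frac{\langle\min\{H,K\}\rangle}{K},\qquad \delta\triangleq1-\xi,\qquad \delta u\triangleq\frac1K\Big\langle\sum_{i\text{ scout}}\omega_i\Big\rangle,$$

with $u=0$ if $\delta=0$.

Since $f_0$ is strictly increasing, every scout is at least as old as every cold node that is not a scout.

We also need the constants

$$r\triangleq\lambda(1-p),\qquad s\triangleq\frac{1-r}{p_{10}},\qquad v(l)\triangleq\sum_{j=l+1}^B\lambda^j(1-p)^{j-l-1},$$

$$\mu\triangleq p\,v(0),\qquad k\triangleq\frac{m(B)}{v(0)}.$$

If $\lambda=0$ we set $k=1$. There is then no inherited energy, and Lemmas 2, 5 and 6 below are trivial, so their proofs assume $\lambda>0$.

The number $1/k$ is the mean of $(1-p)^j$ over $0\le j<B$ with the decreasing weights $\lambda^j$, while $1/\kappa$ is the unweighted mean. Together with $(1-p)^B\le1/(1+pB)$, this gives

$$1\le k\le\kappa,\qquad pB\le\kappa\le1+pB.\tag{1}$$

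Finally, for any policy let $z_l$ be the average number per channel of hot nodes of age $l$. The sequence $z_l$ is non-increasing, and $z_1$ is the rate of reports equal to $1$. Put $w_0=z_1$ and $w_l=z_{l+1}-(1-p)z_l$ for $l\ge1$. Then $w_l/p$, for $l\ge1$, is the average number per channel of *unscheduled* hot nodes of age $l$.

A hot node of age $l$ harvests an inherited unit with probability $\lambda^l$, and stores it if and only if $l\le B$. Hence the inherited throughput of the policy is

$$\sum_{l=1}^B\lambda^lz_l=\sum_{l=0}^{B-1}w_lv(l)\le m(B)z_1.\tag{2}$$

### B. Proof of the performance guarantee

Lemma 1 compares the fresh throughputs of the two policies. Lemma 2 bounds the throughput of MP from below in terms of $\xi$, and Lemma 3 then reduces the problem to a bound on $I^\sigma/\xi$. Lemmas 4 and 5 provide that bound.

**Lemma 1.** Let $\Phi\triangleq np_{01}\sum_{j=0}^{B-1}\lambda^j$. Then $g>0$, $g^\sigma\le\min\{pB,ng\}$, $F^\sigma\le\Phi$, and

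$$g\ge\Phi\Big(1-\frac g{pB}\Big),\qquad F\ge\Phi\Big(1-\frac g{pB}-\frac{p(B-1)}{2n}\Big).\tag{3}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** $\mu\xi\le I+F/k$.

*Proof.* Exactly $\min\{H,K\}$ scheduled nodes are not scouts. We can therefore match the cold ones among them to distinct unscheduled hot nodes. Let $\mathcal D$ be the set of matched hot nodes, and let $S$ be the number of scheduled hot nodes, so that $S+|\mathcal D|=\min\{H,K\}$.

In each TS, $H$ increases by the number of reports equal to $1$ and decreases by the number of active hot nodes. As $H$ is bounded, $z_1=p\langle S\rangle/K$.

MP prefers the cold partner of $i\in\mathcal D$ to $i$. That partner therefore holds at least $m(l_i)$ units in expectation, all of them fresh. By (2),

$$I+\frac Fk\ge\frac pK\Big\langle Sv(0)+\sum_{i\in\mathcal D}\Big(v(l_i)+\frac{m(l_i)}k\Big)\Big\rangle.$$

It remains to check that $v(l)+m(l)/k\ge v(0)$, or equivalently $v(l)\ge(m(B)-m(l))/k$. Both sides of the latter vanish for $l\ge B$. For $l<B$, the ratio $v(l)/(m(B)-m(l))$ is the $\lambda^j$-weighted mean of $(1-p)^j$ over $0\le j<B-l$. This is at least the weighted mean over $0\le j<B$, which is $1/k$. ∎

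**Lemma 3.** Let $\rho\ge\max\{5,\kappa\}$ and

$$c(\rho)\triangleq\min\big\{\rho,\;\max\{15/4,\,5k/3\}\big\}.$$

If $n\le\rho$, or if $I^\sigma\le c(\rho)\mu\xi$, then $g^\sigma\le\rho g$.

*Proof.* Suppose that $g^\sigma>\rho g$. Lemma 1 and (1) give $n>\rho\ge pB$ and $g/(pB)<1/5$. By (3), $\Phi\le5g/4$ and $\Phi\le10F/3$. With $c=c(\rho)$, Lemma 2 gives

$$g^\sigma\le c(I+F/k)+\Phi.$$

If $c\le15/4$, the right-hand side is at most $15g/4+5g/4=5g$. Otherwise $c\le5k/3$, and it is at most $\rho I+(5/3+10/3)F\le\rho g$. Both cases contradict the assumption. ∎

**Lemma 4.** Under MP,

$$\xi\ge s\,\delta u,\tag{4}$$

and, if $\delta>0$,

$$n(\pi-u)\le\ln(1/\delta).\tag{5}$$

*Proof.* See Appendix B. ∎

Inequality (4) says that successful scouts keep hot nodes available. Inequality (5), which is used in Section V, says that scouts cannot be both frequent and unsuccessful while many nodes are harvesting.

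**Lemma 5.** Every policy $\sigma$ that schedules $K$ nodes in each TS satisfies $I^\sigma\le c(\rho)\mu\xi$ with $\rho=\max\{5,\kappa\}$.

*Proof.* See Appendix C. ∎

**Theorem 1.** For all $N,K,B,p$ and all transition probabilities as in Section III,

$$J^*\le\max\{5,\kappa\}\,J^{\rm MP}.$$

*Proof.* The throughput of $\sigma$ is a $\liminf$, and so is at most $Kg^\sigma$. Apply Lemmas 3 and 5. ∎

## V. Performance of MP Relative to the Upper Bound

A relaxed policy can save channel uses while few nodes are harvesting, and spend them later. Inequality (5) limits the benefit of doing so.

**Lemma 6.** Let $\rho=\max\{5,\kappa/(1-e^{-\kappa})\}$, and suppose that $n>\rho$. Then every relaxed policy satisfies $I^\sigma\le c(\rho)\mu\xi$.

*Proof.* See Appendix D. ∎

**Theorem 2.** Under the assumptions of Theorem 1,

$$U\le\max\Big\{5,\frac{\kappa}{1-e^{-\kappa}}\Big\}\,J^{\rm MP}.$$

*Proof.* Apply Lemmas 3 and 6, and take the supremum over relaxed policies. ∎

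## VI. Worst-Case Networks

Fix $K$, $B$, $p$ and $M>0$, and for large $N$ take

$$\pi=MK/N,\qquad\lambda=1-N^{-3}.\tag{6}$$

Then $p_{01}=MKN^{-4}$, and the number of harvesting nodes converges in law to $Z\sim\mathrm{Poisson}(MK)$. In these networks MP stops searching once it has found $K$ harvesting nodes, and does not wait for their batteries to fill.

**Lemma 7.** Under (6),

$$\limsup_{N\to\infty}J^{\rm MP}\le\big(1-(1-p)^B\big)\,\mathbb E\min\{Z,K\}.$$

*Proof.* See Appendix E. ∎

**Theorem 3.** Fix $B$ and $p$, and take suprema over $N$ and the transition probabilities.

1. For every $K$, $\sup J^*/J^{\rm MP}\ge\kappa$. Equality holds if $\kappa\ge5$.
2. For $K=1$, $\sup U/J^{\rm MP}\ge\kappa/(1-e^{-1-p(B-1)})$. If $p=1$ and $B\ge5$, the supremum equals $B/(1-e^{-B})$.

*Proof.* The equalities follow from the lower bounds and Theorems 1 and 2. For the lower bounds we use (6).

*Part 1.* Divide time into frames of $N^2$ TSs. At the start of each frame, give priority to nodes that have not yet been active in it, until all have reported. This takes at most $N/p$ TSs in expectation.

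If at least $KB$ nodes have reported $1$, select $KB$ of them. In each remaining TS, schedule $K$ selected nodes of age at least $B$. Such nodes exist, because at most $K(B-1)$ nodes are younger.

The probability that some EH process changes state during the frame is at most $2N^3p_{01}\to0$. If none does, then from the $B$th TS of the frame onwards every selected node of age at least $B$ has a full battery. Hence

$$\liminf_{N\to\infty}J^*\ge KpB\Pr(Z\ge KB).$$

Apply Lemma 7 and let $M\to\infty$.

*Part 2.* Let $M<M_0\triangleq1+p(B-1)$. Consider the single-node rule that schedules a hot node when $l\ge B$, and a cold node when $l>N^2$. The time to the next activation is $L_1=B-1+G$ after a report $1$, and $L_0=N^2+G$ after a report $0$, where $G$ is geometric with mean $1/p$.

The reports form a Markov chain whose switching probabilities satisfy

$$q_0=\pi\,\mathbb E[1-\lambda^{L_0}]\sim\pi N^{-3}\mathbb EL_0,\qquad q_1=(1-\pi)\,\mathbb E[1-\lambda^{L_1}]\sim N^{-3}\mathbb EL_1.$$

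The node is therefore hot for a fraction $q_0\mathbb EL_1/(q_0\mathbb EL_1+q_1\mathbb EL_0)\sim\pi$ of the time. As $\mathbb EL_1=M_0/p$, it is scheduled with probability at most

$$(1+o(1))\frac{M}{M_0N}+\frac1{pN^2},$$

which is below $1/N$ for large $N$. Each activation of a hot node yields at least $m(B)\to B$ units in expectation, so $\liminf_NU\ge pBM/M_0$. Apply Lemma 7 and let $M\uparrow M_0$. ∎

**Remark 1.** For fixed $B$, the constant $\kappa$ increases from $1$ to $B$ as $p$ increases from $0$ to $1$. Inoperative TSs force MP to wait, which lets the batteries fill. For the values $p=0.5$ and $B=10$ used in the simulations of [1], the price of MP is exactly $5120/1023\approx5.005$.

## VII. Always Operative Nodes

For $p=1$ we can also bound the loss in terms of the load on the network, for every battery size.

**Theorem 4.** If $p=1$ and $K$ divides $N$, then

$$\frac1{J^{\rm MP}}\le\frac1U+\frac1K.$$

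In particular, $U/J^{\rm MP}\le1+U/K\le1+\min\{B,n\pi\}$.

*Proof.* Let $Q=p_{11}/p_{10}\ge\lambda/(1-\lambda)$, and let $\Lambda(l)=f_0(l)+Q\omega_0(l)$, so that $\Lambda(0)=0$. Its increments are

$$\Lambda(l+1)-\Lambda(l)=\pi+\pi\lambda^l\big(Q(1-\lambda)-\lambda\big)-o_l,$$

where $o_l=\Pr\big(X(l+1)=1,\ \sum_{j=1}^lX(j)\ge B\mid X(0)=0\big)$. Dropping $X(1)$ from the sum and using monotonicity in the initial state shows that $o_{l+1}\ge o_l$. Hence $\Lambda$ is concave, and we interpolate it linearly.

Coupling two chains through the same refreshes gives $f_1(l)-f_0(l)\le\sum_{j=1}^l\lambda^j\le Q(1-\lambda^l)$. Therefore

$$f_h(l)+Q(\omega_h(l)-h)\le\Lambda(l),\qquad h\in\{0,1\}.$$

Over the activations of a relaxed policy, $\omega_h(l)-h$ has mean zero, and $l$ has mean $\bar l\ge n$. Concavity gives $g^\sigma\le n\Lambda(\bar l)/\bar l\le\Lambda(n)$. Thus $U/K\le\Lambda(n)$, and it suffices to prove $g\ge\Lambda(n)/(1+\Lambda(n))$.

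Put $\phi=f_0(n)$ and $a=\omega_0(n)/p_{10}$. Since $\omega_0(n)\le\phi$, we have $a\le\Lambda(n)\le\phi/p_{10}$.

For $t\ge n$, at most $N-K$ nodes have age below $n$, so $g\ge\phi$. Each scout is at least as old as $N-K$ other nodes, and so has age at least $n$. Hence (4) gives $\xi\ge a\delta$. Every other scheduled node is hot or is preferred to a hot node, so $g\ge\xi p_{11}+\delta\phi$.

If $\phi\ge p_{11}$, then $\Lambda(n)/(1+\Lambda(n))\le\phi/(p_{10}+\phi)\le\phi\le g$. Otherwise,

$$g\ge\frac{ap_{11}+\phi}{1+a}=\frac{\Lambda(n)}{1+a}\ge\frac{\Lambda(n)}{1+\Lambda(n)}.$$

This completes the proof. ∎

## VIII. Conclusions

With finite batteries and correlated harvesting, the loss of MP is bounded uniformly over all network sizes and EH statistics. Its worst case grows linearly with $pB$, and equals $pB/(1-(1-p)^B)$ whenever this number is at least $5$. The exact price for $\kappa<5$ remains open. For $p<1$ and $\kappa\ge5$, a gap of relative size $O(e^{-\kappa})$ remains in the comparison with Whittle's bound.

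## Appendix A: Proof of Lemma 1

Clearly $g^\sigma\le pB$. Couple a node with a copy that has the same harvests and operative TSs, starts empty, and is always scheduled. Let $g_0>0$ be the throughput of the copy, so that its mean battery level is $g_0/p$.

The copy's battery is never the fuller of the two, so it stores every unit that the node stores. Hence $g^\sigma\le ng_0$. As MP selects the largest expected battery levels,

$$g\ge\frac pN\Big\langle\sum_iB_i\Big\rangle\ge g_0.\tag{7}$$

This proves $g>0$ and $g^\sigma\le ng$.

With probability $p_{01}\lambda^j$, a spell starts at node $i$ in TS $t$ and produces a unit in TS $t+j$. That unit is fresh exactly when $i$ is not active in TSs $t,\dots,t+j-1$. In that case it can be stored only if $j<B$. Every fresh unit arises in this way, so $F^\sigma\le\Phi$.

Conversely, the unit is certainly stored if $B_i(t-1)<B-j$. This event and the event that $i$ is not active in TSs $t,\dots,t+j-1$ are jointly independent of the refreshes of $i$ from TS $t$ onwards. Indeed, the AP learns nothing about those refreshes until $i$ is active. In expectation, at most $jpK$ nodes are active in $j$ TSs. Therefore

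$$F\ge\frac{p_{01}}K\sum_{j=0}^{B-1}\lambda^j\Big(N-\big\langle\#\{i:B_i\ge B-j\}\big\rangle-jpK\Big),$$

and the same bound holds for $g$ without the last term. By Chebyshev's sum inequality,

$$\sum_{j<B}\lambda^j\mathbb 1_{\{B_i\ge B-j\}}\le\frac{B_i}B\sum_{j<B}\lambda^j,\qquad\sum_{j<B}j\lambda^j\le\frac{B-1}2\sum_{j<B}\lambda^j.$$

Together with (7), these give (3). ∎

## Appendix B: Proof of Lemma 4

Mark a node when it reports $1$ as a scout, and remove the mark when it next reports $0$. Marked nodes are hot. There are never more than $K$ of them, since in a TS with scouts the hot nodes and scouts together number $K$.

Let $c_x$ be the average number per channel of marked nodes in EH state $x$ at the start of a TS. Then $c_0+c_1\le\xi$. Marks are created at rate $\varphi=p\delta u$, and hence are removed at the same rate. A removal requires an active marked node in state $0$, so $\varphi\le pc_0$.

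At the end of a TS the two averages are $c_1+\varphi$ and $c_0-\varphi$. Thus

$$c_1=p_{11}(c_1+\varphi)+p_{01}(c_0-\varphi).$$

Rearranging,

$$p_{10}(c_0+c_1)=\lambda\varphi+(1-\lambda)c_0\ge(p\lambda+1-\lambda)\delta u=(1-r)\delta u,$$

which proves (4).

The EH states are independent both unconditionally and given the AP's history. Computing $\mathbb E\prod_i(1-X_i(t)/K)$ in these two ways yields

$$\mathbb E\prod_{i=1}^N\frac{1-\omega_i/K}{1-\pi/K}=1.$$

The factor of a hot node is at least $(1-1/K)e^{\pi/K}$. The factor of a cold node is at least $e^{(\pi-\omega_i)/K}$, because $\omega_i\le\pi$.

When $H<K$, let $\bar u(t)$ be the mean of $\omega_i$ over the scouts. They are the oldest cold nodes, so $\sum_{i\text{ cold}}\omega_i\le N\bar u(t)$. Using $(1-1/K)^H\ge1-H/K$, we obtain

$$\mathbb E\Big[(1-H/K)^+\,e^{n(\pi-\bar u(t))}\Big]\le1.$$

Average over time and apply Jensen's inequality with the weights $(1-H/K)^+$. This gives $\delta e^{n(\pi-u)}\le1$, which is (5). ∎

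## Appendix C: Proof of Lemma 5

Let $V_T(\boldsymbol\omega)$ be the largest expected number of reports equal to $1$ in $T$ TSs, starting from harvesting probabilities $\boldsymbol\omega$. Battery readings carry no further information about the current EH states, so $V_T$ is the value function of the batteryless problem in [1, Sec. V]. It is symmetric. It is also convex in each coordinate, being a maximum of functions that are affine in each coordinate.

Let $W_T(\boldsymbol\omega)\le V_T(\boldsymbol\omega)$ be the value of the following list policy. It schedules the first $K$ nodes of the list, moves nodes that report $1$ to the front, and moves nodes that report $0$ to the back. The function $W_T$ is affine in each coordinate. We use [1, Theorem 3 and Lemma 4], with discount factor $1$, in the following form: if $x_1\ge\dots\ge x_N$, then

$$V_T(x_1,\dots,x_N)=W_T(x_1,\dots,x_N)\le1+W_T(x_N,x_1,\dots,x_{N-1}).\tag{8}$$

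*The value of one observation.* Let $\tau(\omega)=\omega p_{11}+(1-\omega)p_{01}$. For $\mathbf b\in[p_{01},p_{11}]^{N-1}$ we claim that

$$0\le\omega V_T(p_{11},\mathbf b)+(1-\omega)V_T(p_{01},\mathbf b)-V_T(\tau(\omega),\mathbf b)\le1-\omega.\tag{9}$$

The first inequality is convexity. For the second, sort $\mathbf b$ in decreasing order. By (8),

$$\begin{aligned}V_T(\tau(\omega),\mathbf b)&\ge\omega W_T(p_{11},\mathbf b)+(1-\omega)W_T(p_{01},\mathbf b)\\&\ge\omega V_T(p_{11},\mathbf b)+(1-\omega)\big(V_T(p_{01},\mathbf b)-1\big).\end{aligned}$$

*Comparison along the trajectory of MP.* Fix the history of MP at TS $t$. For a set $\mathcal S$ of any size, let $C(\mathcal S)$ be the expectation of $V_{T-t}(\boldsymbol\omega(t+1))$ if $\mathcal S$ were scheduled. By (9),

$$0\le C(\mathcal S\cup\{i\})-C(\mathcal S)\le p(1-\omega_i).$$

Let $\mathcal S^*$ consist of the scouts and the $\min\{H,K\}$ hot nodes with the largest $\omega_i$. These are $K$ nodes with the largest harvesting probabilities, so (8) gives

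$$V_{T-t+1}(\boldsymbol\omega(t))=p\sum_{i\in\mathcal S^*}\omega_i+C(\mathcal S^*).$$

Remove the hot nodes from $\mathcal S^*$ one at a time, and then add the remaining nodes scheduled by MP. This gives

$$V_{T-t+1}(\boldsymbol\omega(t))\le p\min\{H,K\}+p\sum_{i\text{ scout}}\omega_i+C(\mathcal S^{\rm MP}),$$

where $\mathcal S^{\rm MP}$ is the set scheduled by MP. Take expectations and sum over $t\le T$, so that the value functions telescope. Policy $\sigma$ obtains at most $\mathbb EV_T(\boldsymbol\omega(1))$ reports equal to $1$ in expectation. Hence, by (4),

$$z_1^\sigma\le p(\xi+\delta u)\le p\xi(1+1/s).$$

By (2), $I^\sigma\le k(1+1/s)\mu\xi$.

*The constant.* Let $\eta=(1-\lambda^B)/(1-r^B)\le1$. Summing the geometric series,

$$k=\eta\,\frac{1-r}{1-\lambda}=\eta+\frac{p\,m(B)}{1-r^B},\qquad\frac ks=(1-\pi)\eta\le\eta.$$

First, $k+\eta\le k+1\le\max\{15/4,5k/3\}$. Second, $1-\lambda^j\ge(j/B)(1-\lambda^B)$ for $j\le B$, so $m(B)\le B-(B/2)(1-\lambda^B)$. Since $r\le1-p$,

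$$k+\eta\le\kappa+(2-pB/2)\eta.$$

If $pB\ge4$, this is at most $\kappa$. If $pB<4$, then by (1) it is at most $3+pB/2<5$. Thus $k(1+1/s)\le c(\rho)$. ∎

## Appendix D: Proof of Lemma 6

In this appendix $z_l$ and $w_l$ refer to the relaxed policy, while $\xi,\delta,u$ refer to MP.

*Constraints on the relaxed policy.* Put $x=I^\sigma/\mu$. Let $py$ be the rate of reports equal to $0$, which is also the rate of activations of cold nodes. Let $L$ be the age at a typical such activation, and put $\bar\omega=\mathbb E\,\omega_0(L)\le\pi$. We show that

$$x\le k(1-y),\qquad x\le sy\bar\omega,\qquad n\pi\ge x+\bar\omega\Big(\frac{n-x}2-y\Big).\tag{10}$$

The first inequality follows from (2) and the scheduling constraint $z_1+py\le p$. For the others, let

$$n_1=\sum_{l\ge1}z_l,\qquad A=\sum_{l\ge1}\lambda^{l-1}z_l,\qquad\tilde x=\frac1p\sum_{l\ge0}\lambda^lw_l=\frac{(1-r)A}p.$$

Since $v(l)\le\lambda^lv(0)$ and $\sum_lw_l=pn_1$, we have $x\le\tilde x\le n_1$. Transitions from cold to hot balance those from hot to cold, so

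$$py\bar\omega=\sum_{l\ge1}(z_l-z_{l+1})(1-\omega_1(l))=p_{10}A.$$

Thus $\tilde x=sy\bar\omega$, which proves the second inequality.

The mean number of harvesting nodes per channel is $n\pi$. Hot nodes contribute

$$\pi n_1+(1-\pi)\lambda A=\pi(n_1-\tilde x)+\tilde x-y\bar\omega.$$

The function $\omega_0$ is non-decreasing and concave, with $\omega_0(0)=0$, and $py\,\mathbb EL=n-n_1$. Cold nodes therefore contribute

$$py\,\mathbb E\sum_{l=1}^L\omega_0(l)\ge\frac{py}2\,\mathbb E[L\omega_0(L)]\ge\frac{(n-n_1)\bar\omega}2.$$

Adding the two contributions and using $\pi\ge\bar\omega/2$ proves the third inequality with $\tilde x$ in place of $x$. Its right-hand side is increasing in $x$, so (10) follows.

*Comparison with MP.* Let $c$ be either $\max\{15/4,5k/3\}$ or $\rho$, and suppose that $\xi<x/c$. It suffices to reach a contradiction in both cases.

Put $d=1-x/c$. As $c>k$, we have $\delta>d>0$ and $d\ge y$. By (4) and (10),

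$$u\le\frac{\xi}{s\delta}\le\frac{y\bar\omega}{cd}.$$

Substituting this and (10) into (5) gives

$$\ln\frac1d>x+\bar\omega\Big[n\Big(\frac12-\frac y{cd}\Big)-\frac x2-y\Big].\tag{11}$$

*Case 1: $c=\max\{15/4,5k/3\}$.* Here $x/c\le3/5$, so convexity gives $\ln(1/d)\le\frac53\cdot\frac xc\le\frac{4x}9$. Since $n>5$, the bracket in (11) is at least

$$5\Big(\frac12-\frac4{15}\Big)-\frac x2-1>-\frac x2.$$

The right-hand side of (11) is then at least $x/2$, a contradiction.

*Case 2: $c=\rho$.* Choose $\kappa_*\ge\kappa$ with $\rho=\kappa_*/(1-e^{-\kappa_*})$, and put $\varepsilon=e^{-\kappa_*}$. From $x\le\kappa_*(1-y)$ we get

$$d\ge\varepsilon+(1-\varepsilon)y.\tag{12}$$

The function $\psi(d)=\rho(1-d)+\ln d$ is concave and vanishes at $\varepsilon$ and at $1$, so $\psi(d)\ge0$. As $n>\rho$, inequality (11) implies

$$\psi(d)+\bar\omega\,(\rho d/2-y-y/d)<0.$$

Since $0\le\bar\omega\le1$, we obtain a contradiction once we show that

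$$\Delta\triangleq\psi(d)+\rho d/2-y-y/d\ge0.$$

Suppose first that $d\ge1/(5\rho)$. From $y\le d$ we get $\Delta\ge\psi(d)+(\rho/2-1)d-1$. This lower bound is concave in $d$. It equals $\rho/2-2>0$ at $d=1$, and is at least $\rho-6/5-\ln(5\rho)>0$ at $d=1/(5\rho)$. Hence $\Delta\ge0$.

Suppose now that $d<1/(5\rho)$, and put $q=1-\varepsilon/d\in[0,1)$. Then

$$\psi(d)=-\ln(1-q)-\rho dq\ge q+q^2/2-\rho dq.$$

By (12), $y/d\le q+\varepsilon\le q+d$. Using $\rho\ge5$,

$$\Delta\ge\frac{q^2}2-\rho dq+\Big(\frac\rho2-2\Big)d\ge-\frac{(\rho d)^2}2+\frac{\rho d}{10}\ge0.$$

This completes the proof. ∎

## Appendix E: Proof of Lemma 7

By Lemma 1, $F\le\Phi\le MBN^{-3}\to0$. The rate of reports equal to $1$ satisfies $Kz_1\le p\,\mathbb E\min\{\sum_iX_i,K\}$, and $\mu\le1-(1-p)^B$. The term $w_0v(0)$ in (2) therefore gives the claimed bound.

It remains to show that $w_l\to0$ for $1\le l<B$. After TS $B$, at most $K$ nodes have any one such age. So it suffices to show that the fraction of TSs with an unscheduled hot node tends to zero.

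Divide time into blocks of $D=\lceil N^3\ln N\rceil+N^3$ TSs, and call the last $N^3$ TSs of a block its *window*. A block is *clean* if, during its window, no node harvests and every node is active at least once.

Given the entire past before the block, each node is harvesting at the start of the window with probability at most $\pi+1/N$, independently of the others. The probability that no node harvests during the window is thus at least

$$\Big(1-\frac{MK+1}N\Big)^N(1-p_{01})^{N^4}\to e^{-2MK-1}.$$

On this event, a node that has been active in the window is cold, and is younger than every node that has not. It therefore has strictly lower priority under MP. Until all nodes have been active, each TS activates a new one with probability at least $p$, so all become active within the window with probability tending to $1$. Consequently, for large $N$, each block is clean with conditional probability at least some $q>0$ that does not depend on $N$.

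Let $L=\lfloor N^4/(4BMK)\rfloor$. For large $N$, all ages are at most $2L$ during the $L$ TSs after a clean block. Every cold node then has expected battery level at most

$$2LBp_{01}\le1/2<p_{11},$$

so hot nodes have strict priority. There are no hot nodes at the end of a clean block. By induction, throughout these $L$ TSs there are at most $K$ hot nodes, and all of them are scheduled.

For $t>L$, the probability that no clean block ends in the $L$ TSs preceding $t$ is at most $(1-q)^{L/D-2}$. This tends to zero, since $L/D$ is of order $N/\ln N$. ∎
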